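# Continuous Policies in Zero-Sum Positional Differential Games: What Actors Can Guarantee and Why It Cannot Be Computed

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional differential games give Robust Reinforcement Learning a value that pure policies can guarantee. These policies may be discontinuous, whereas the actor networks used for continuous action spaces are not. We study the *actor value*, the best worst-case cost available to a Lipschitz policy. It is also the best cost that any memoryless policy can guarantee at high control frequency under arbitrarily small measurement errors.

For games with simple motions, under a nondegeneracy condition, we prove that the actor value equals the value for all terminal costs if and only if the Hamiltonian is convex or concave. For semiconcave data and short horizons, we compute it exactly: it is the variational solution of symplectic topology, which can differ from the viscosity solution. In general, it is not computable, even when one agent steers a point in the plane and the other a point in space. In that game, an optimal actor can require a Lipschitz constant beyond every computable bound, although switching between two 2-Lipschitz actors is always optimal.

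## 1. Introduction

Robust Reinforcement Learning (RRL) trains a controller against an adversary who chooses the disturbances (Morimoto & Doya, 2000; Pinto et al., 2017). Plaksin & Kalev (2024) placed this problem in the theory of positional differential games (Krasovskii & Subbotin, 1988; Subbotin, 1995). There, under Isaacs's condition, pure memoryless policies guarantee the value on every run, up to any prescribed accuracy. Their algorithms act greedily on finite action sets, and they name continuous action spaces as a next step. The usual way to take that step is to represent the policy by an actor network (Lowe et al., 2017).

An actor is a continuous function of the position, and the positional theory makes essential use of discontinuous policies. The benchmark EscapeFromZero of Plaksin & Kalev (2024) is a classical example of this. Their theorem does not meet the difficulty, because it assumes a continuously differentiable value function, and actors then lose nothing.

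Examples of this kind have been known since 1970. To our knowledge, there has been no general description of the games in which continuity has a price, of what continuous policies guarantee, or of how to compute it. Our contributions are as follows.

- **A criterion.** For nondegenerate games with simple motions, actors attain the value for every terminal cost exactly when the Hamiltonian is convex or concave, that is, when it is the Hamiltonian of a one-agent problem. Otherwise the actor value violates the Bellman principle. The obstruction persists for position-dependent dynamics (Theorem 4.1).

- **A formula.** For semiconcave data and short horizons, the actor value is the least cost along the characteristics. This identifies it with the variational solution of the Hamilton–Jacobi equation (Theorem 4.2).

- **Uncomputability.** For fixed linear dynamics in dimension five, no algorithm distinguishes actor value 0 from actor value 1. When optimal actors exist, their Lipschitz constants admit no computable bound (Theorem 4.3).

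The lower bounds on cost also apply to recurrent actors and to every sampling period.

## 2. Related Work

Barabanova & Subbotin (1970; 1971) showed that continuous strategies can be weaker than discontinuous ones. For linear evasion from a convex target, their fixed point argument reduces continuous strategies to open-loop controls. Brykalov (2001) gave examples with nonconvex targets, including one where this reduction fails. These are the closest works to ours, and Appendices B and E develop their fixed point idea.

In stabilization, robustness to measurement errors is equivalent to the existence of a smooth Lyapunov function (Clarke et al., 1998; Ledyaev & Sontag, 1999). Proposition 3.1 is the finite-horizon game version of that principle. We claim no novelty for its method.

Variational solutions were introduced by Chaperon and Sikorav (see Chaperon, 1991). Bernard (2013) described them for semiconcave data and short times. For $C^2$ Hamiltonians depending only on the momentum, Roos (2018) proved that they agree with viscosity solutions for all data only in the convex and concave cases. Her theorem suggested Theorem 4.1, and the idea of restricting the Hamiltonian to a line is hers. Our argument concerns policies, gives a gap for a prescribed agent, and covers nonsmooth Hamiltonians.

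Undecidability is known for extension problems in topology (Čadek et al., 2014) and for robust solvability of equations (Franek & Krčál, 2015). Nabutovsky (1995) turned undecidability into non-recursive geometric bounds, and we use the same principle. Our reduction starts from the word problem and uses the two homomorphisms of Mihailova (1958). The additional work is to realize a null-homotopy by a memoryless feedback with bounded speed.

## 3. Positional Differential Games

We consider the system and the cost

$$\dot x=f(t,x,u,v),\qquad x(\tau)=w\in\mathbb R^n,\qquad J=\sigma(x(T))+\int_\tau^T f^0(t,x,u,v)\,dt. \tag{1}$$

The first agent chooses $u\in\mathcal U$ and minimizes $J$. The second chooses $v\in\mathcal V$ and maximizes it.

Throughout, $\mathcal U$ and $\mathcal V$ are compact, $f$ and $f^0$ are bounded and Lipschitz, and $\sigma$ is Lipschitz. The set $\mathcal U$ is convex, $f$ is affine in $u$, and $f^0$ is convex in $u$. With $\chi=\langle p,f\rangle+f^0$, we assume Isaacs's condition

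$$H(t,x,p):=\min_{u}\max_{v}\chi(t,x,u,v,p)=\max_v\min_u\chi(t,x,u,v,p). \tag{2}$$

A policy is any map $\pi\colon[0,T]\times\mathbb R^n\to\mathcal U$. On a partition $\Delta=\{t_i\}$ of $[\tau,T]$ with diameter $d(\Delta)$, it plays $u(t)=\pi(t_i,x(t_i))$ for $t\in[t_i,t_{i+1})$. Its guaranteed result and the value are

$$V^\pi(\tau,w)=\lim_{\delta\to0+}\ \sup_{d(\Delta)\le\delta}\ \sup_{v(\cdot)}J,\qquad V=\inf_\pi V^\pi, \tag{3}$$

where $v(\cdot)$ ranges over measurable controls.

A *response* is a map $\alpha$ from controls $v(\cdot)$ to controls $u(\cdot)$. It is *causal* if controls that agree up to a given time receive responses that agree up to that time. We use two standard facts (Evans & Souganidis, 1984; Subbotin, 1995). First, $V$ satisfies the dynamic programming principle and is the unique Lipschitz viscosity solution of

$$\partial_tV+H(t,x,\nabla V)=0,\qquad V(T,\cdot)=\sigma. \tag{4}$$

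Second,

$$V(\tau,w)=\inf_{\alpha\ \mathrm{causal}}\ \sup_{v(\cdot)}J(\alpha[v],v). \tag{5}$$

An *actor* is a Lipschitz policy. Its step-by-step motions converge to the solutions of the closed-loop equation, uniformly in $v(\cdot)$, so $V^\pi$ can be evaluated on these solutions. Define

$$A(\tau,w)=\inf_{\pi\ \mathrm{actor}}V^\pi(\tau,w),\qquad C(\tau,w)=\inf_{\alpha\ \mathrm{continuous}}\ \sup_{v(\cdot)}J(\alpha[v],v). \tag{6}$$

We call $A$ the *actor value*. In the definition of $C$, the response is continuous from $L^1$ to $L^1$ and need not be causal.

On a fixed partition, any rule that depends continuously on the past motion defines a continuous response, by induction over the partition points. Hence

$$A\ge\max\{V,C\},$$

and every lower bound on $C$ also holds for recurrent actors at every sampling period.

Finally, suppose that the policy plays $\pi(z_i)$, where the second agent chooses $z_i\in[0,T]\times\mathbb R^n$ within distance $\eta$ of $(t_i,x(t_i))$. Let $V^\pi_\eta$ be the resulting guaranteed result (3).

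**Proposition 3.1.** *The following three numbers are equal:*

*a) the actor value $A(\tau,w)$;*

*b) the infimum of $\varphi(\tau,w)$ over $\varphi\in C^1([\tau,T]\times\mathbb R^n)$ satisfying*

$$\partial_t\varphi+H(t,x,\nabla\varphi)\le0,\qquad\varphi(T,\cdot)\ge\sigma; \tag{7}$$

*c) the infimum of $\lim_{\eta\to0+}V^\pi_\eta(\tau,w)$ over all policies, continuous or not.*

The proof is in Appendix A. Thus $A$ depends on the game only through $H$ and $\sigma$, and it has a meaning independent of any choice of function class.

## 4. Guaranteed Results of Actors

A game has *simple motions* if $f$ and $f^0$ do not depend on $(t,x)$. For such a game, put

$$H_\infty(e)=\min_u\max_v\langle e,f(u,v)\rangle,\qquad\omega(e)=H_\infty(e)+H_\infty(-e).$$

We call the game *nondegenerate* if $H$ is continuously differentiable or $\omega(e)<0$ for some $e$. For $f=u+v$, the second alternative says that $\mathcal U$ is wider than $\mathcal V$ in at least one direction. We write $S_\theta\sigma(w)$ for the actor value with horizon $\theta=T-\tau$ and terminal cost $\sigma$.

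**Theorem 4.1.** *For a nondegenerate game with simple motions, the following statements hold.*

*a) These conditions are equivalent:*

1. *$H$ is convex or concave;*
2. *$A=V$ for all Lipschitz terminal costs and all initial positions;*
3. *the actor value obeys the Bellman principle $S_{\theta+\theta'}=S_\theta S_{\theta'}$.*

*b) If they fail, there is $c>0$ with the following property. For every $(\tau,w)$ with $\tau<T$, some piecewise affine $\sigma$ gives*

$$A(\tau,w)=C(\tau,w)=0,\qquad V(\tau,w)\le-c\,(T-\tau),$$

*and the result $0$ is already guaranteed by a constant action.*

*c) Suppose that a general game (1), with coefficients frozen at $(T,w)$, is a game as in b). Then, for all $\tau$ close to $T$, the same $\sigma$ gives $C(\tau,w)-V(\tau,w)\ge c\,(T-\tau)/2$ in the original game.*

Theorem 4.1 is proved in Appendix C. For the cost in b), even a continuous controller that knows the entire future disturbance does no better than a constant action. A memoryless discontinuous controller does strictly better. Nondegeneracy cannot be dropped, as the example in Appendix D shows.

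We next compute the actor value. Below, $\partial^+$ denotes the superdifferential.

**Theorem 4.2.** *Let $f$ and $f^0$ be independent of $x$, and put $\mathcal H_t(q)=\int_t^TH(s,q)\,ds$. Suppose that $K,\Lambda\ge0$ satisfy $K\Lambda<1$, and that the functions*

$$\sigma(x)-\tfrac K2|x|^2\qquad\text{and}\qquad\mathcal H_t(q)-\tfrac\Lambda2|q|^2,\quad t\in[\tau,T],$$

*are concave. Then*

$$A(\tau,w)=C(\tau,w)=\min\Big\{\sigma(x)+\langle q,w-x\rangle+\mathcal H_\tau(q)\ :\ q\in\partial^+\sigma(x),\ \ x-w\in\partial^+\mathcal H_\tau(q)\Big\}. \tag{8}$$

The proof is in Appendix E. If $H=H(p)$ is $C^2$ with bounded Hessian, the hypotheses hold for a $K$-semiconcave cost whenever $(T-\tau)K\sup\|D^2H\|<1$. The right side of (8) is then the lowest branch of the multivalued solution obtained from characteristics. In this range, that branch is the variational solution of (4) (Bernard, 2013; Roos, 2018). So both notions of generalized solution are optimal guaranteed results: the viscosity solution for arbitrary policies, and the variational solution for actors.

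One may ask for an extension of (8) to all costs, or at least for a numerical method. There is no computable one. Consider the game

$$\dot y=v\in[-1,1]^2,\qquad\dot z=u\in[-1,1]^3,\qquad(y,z)(0)=0,\qquad J=\sigma(y(1),z(1)), \tag{9}$$

with maximum norms on all spaces. By the Novikov–Boone theorem (see Rotman, 1995, Chapter 12), there is a finitely presented group $G$ for which no algorithm decides whether a word in the generators equals $1$. Fix such a group.

**Theorem 4.3.** *There is an algorithm that converts each word $W$ into a piecewise affine cost $\sigma_W\colon\mathbb R^5\to[0,1]$ with rational coefficients, so that the following statements hold in game (9).*

*a) For every $W$, the value is $0$. It is guaranteed by a policy that switches between two actors with Lipschitz constants at most $2$.*

*b) If $W=1$ in $G$, then a single actor guarantees $0$. If $W\ne1$, then $A=C=1$. Hence no algorithm computes the actor value from $\sigma$ with error less than $1/2$.*

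*c) For every computable $\Phi\colon\mathbb N\to\mathbb N$, there are infinitely many $W$ such that some actor guarantees $0$, but every actor guaranteeing less than $1$ has Lipschitz constant greater than $\Phi(|W|)$.*

**Remark 4.4.** The costs $\sigma_W$ can be combined into one computable 1-Lipschitz cost for which $A(0,\cdot)$ is not a computable function. Moreover, $V$, $A$ and $C$ are 1-Lipschitz in $\sigma$ for the uniform norm on the reachable set. The gaps in Theorems 4.1 and 4.3 therefore survive small perturbations of the cost, including polynomial approximation.

Theorem 4.3 and the first part of the remark are proved in Appendix F. In contrast, $V$ is computable for these games, since monotone schemes for (4) have explicit error bounds (Crandall & Lions, 1984).

## 5. Consequences for Two-Agent Algorithms

**Actor-based algorithms.** Plaksin & Kalev (2024) assess a trained pair of policies by the difference of their guaranteed results. The second agent can guarantee at most $V$. If the first uses a deterministic actor, this difference is therefore at least $A-V$, whatever the architecture and the amount of training.

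**Value-based algorithms.** A greedy policy over finitely many actions can be discontinuous, so this bound does not apply to it. Theorems 4.1 and 4.3 show that an extension of such algorithms to continuous actions must retain a discontinuous choice if it is to be near-optimal for all costs. By Proposition 3.1, a memoryless policy loses this advantage when the sampling period tends to zero at a fixed level of adversarial measurement error.

**Environments.** EscapeFromZero has $H=(1-t)|p|$, $T=2$ and $\sigma=-|x|$. Thus $\mathcal H_t(q)=(t^2/2-t)|q|$, and (8) recovers the classical result $A(0,0)=0$, against $V(0,0)=-1/2$. GetIntoCircle has $H=|p_1|-|p_2|/2$ and $\omega((0,1))<0$. Appendix C therefore supplies a terminal cost with a gap for its dynamics.

## 6. Limitations

The results concern deterministic policies and guarantees that hold on every run. The disturbances that defeat an actor may be rare, and random noise may remove the gap in expectation. We report no experiments.

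Theorem 4.1 produces some cost with a gap and does not decide the question for a given cost. It leaves degenerate Hamiltonians unclassified, and for position-dependent games it gives only a necessary condition. Theorem 4.3 leaves computability open in dimensions one to four.

## Impact Statements

This work is theoretical. It identifies limits on the worst-case guarantees that can be claimed for learned controllers.

## A. Appendix

We prove Proposition 3.1.

**From (7) to an actor.** Let $\varphi$ satisfy (7), let $\varepsilon>0$, and let $\mathcal K\subset[\tau,T]\times\mathbb R^n$ be a compact set containing the graphs of all motions. At each point of $\mathcal K$, some action $u$ satisfies

$$\partial_t\varphi+\max_v\chi(t,x,u,v,\nabla\varphi)<\varepsilon,$$

and the same action works nearby. The left side is convex in $u$. Averaging finitely many such actions with a Lipschitz partition of unity therefore gives an actor that satisfies the inequality throughout $\mathcal K$. Integration along its motions gives $J\le\varphi(\tau,w)+\varepsilon T$.

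**From an actor to (7).** Let $\pi$ be an actor. Extend $\pi$, $f$ and $f^0$ to $t<0$ by their values at $t=0$. The function $V^\pi$ is the value of an optimal control problem with Lipschitz data, so it is Lipschitz. Dynamic programming with a constant control gives, at every point of differentiability,

$$\partial_tV^\pi+\chi(t,x,\pi(t,x),v,\nabla V^\pi)\le0\qquad\text{for all }v\in\mathcal V.$$

This inequality is affine in the derivatives, with Lipschitz coefficients. Let $\psi$ be a mollification of $V^\pi$ at scale $\varepsilon$ that uses only earlier times. For a constant $L$ independent of $\varepsilon$, we obtain $\partial_t\psi+H(t,x,\nabla\psi)\le L\varepsilon$ and $|\psi-V^\pi|\le L\varepsilon$. Hence $\psi+L\varepsilon(1+T-t)$ satisfies (7). Letting $\varepsilon\to0$ shows that a) and b) are equal.

**Measurement errors.** For an actor, Gronwall's inequality gives $V^\pi_\eta\to V^\pi$. So the number in c) is at most $A$.

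Conversely, fix any policy $\pi$ and any $\eta>0$. Take a grid of positions $z_j$ and a uniformly Lipschitz partition of unity $\lambda_j$, with bounded overlap, such that $\lambda_j$ is supported within $\eta/2$ of $z_j$. Then $\tilde\pi=\sum_j\lambda_j\pi(z_j)$ is an actor. Fix $v(\cdot)$, and let $x(\cdot)$ and $J$ be the motion and the cost under $\tilde\pi$.

Split $[\tau,T]$ into $N$ equal intervals. On the interval starting at $t$, let $u_N$ take the values $\pi(z_j)$ consecutively, for the fractions $\lambda_j(t,x(t))$ of its length. Then $u_N$ converges weakly to $\tilde\pi(\cdot,x(\cdot))$. Since $f$ is affine in $u$, the motions $x_N$ converge uniformly to $x$. Since $f^0$ is convex in $u$, their costs satisfy $\liminf J_N\ge J$.

For large $N$, whenever $u_N$ uses $\pi(z_j)$, the true position is within $\eta$ of $z_j$. So $x_N$ is a motion of $\pi$ with admissible errors, on the partition formed by the interval endpoints and the switching times. Hence $V^\pi_\eta\ge V^{\tilde\pi}\ge A$. ∎

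## B. Appendix

**Lemma 1.** *Let $f$ and $f^0$ be independent of $x$. Let $\alpha$ be a continuous response, $B\subset\mathbb R^n$ a compact set, and $\varepsilon>0$. There are controls $v_q$, $q\in B$, such that the terminal state $X(q)$ of the play $(\alpha[v_q],v_q)$ is continuous in $q$, and its cost satisfies*

$$J\ge\sigma(X(q))+\langle q,w-X(q)\rangle+\mathcal H_\tau(q)-\varepsilon. \tag{10}$$

*Proof.* By (2) and uniform continuity, there are a partition of $[\tau,T]$ into intervals $I_i$, a finite relatively open cover $O_j$ of $B$, and actions $v_{ij}$ such that

$$\chi(t,u,v_{ij},q)\ge H(t,q)-\varepsilon/T\qquad\text{for }t\in I_i,\ q\in O_j,\ u\in\mathcal U.$$

Let $\lambda_j$ be a continuous partition of unity subordinate to the cover. On $I_i$, let $v_q$ take the values $v_{i1},v_{i2},\dots$ consecutively, for the fractions $\lambda_1(q),\lambda_2(q),\dots$ of its length.

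The map $q\mapsto v_q$ is continuous into $L^1$, so $X$ is continuous. Only actions with $q\in O_j$ are used. Integrating the last inequality gives (10). ∎

## C. Appendix

We prove Theorem 4.1. For a line $h(r)=H(p_0+re)$, call $p_0$ a *dip* if there are $r_1<0<r_2$, $s\in\mathbb R$ and $a>0$ such that

$$h(r)\ge h(0)+sr\ \text{ on }[r_1,r_2],\qquad h(r_i)=h(0)+sr_i+a\ \text{ for }i=1,2. \tag{11}$$

An open interval on which $h$ is not concave contains a dip. Indeed, some chord lies strictly above the graph somewhere, and a minimizer of $h$ minus this chord is a dip.

**Lemma 2.** *If the game is nondegenerate and $H$ is neither convex nor concave, then some line with $|e|=1$ has a dip $p_0$ for which*

$$\lambda q_1+(1-\lambda)q_2=0,\qquad\lambda h(q_1)+(1-\lambda)h(q_2)=h(0)-b \tag{12}$$

*with some $q_1<0<q_2$, $\lambda\in(0,1)$ and $b>0$.*

*Proof.* The function $H-H_\infty$ is bounded, and $H_\infty$ is Lipschitz and positively homogeneous. On every line with direction $e$, we therefore have

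$$\frac{h(r)+h(-r)}r\to\omega(e)\qquad\text{as }r\to+\infty. \tag{13}$$

In particular, if $h$ is concave and $\omega(e)\ge0$, then $h$ is affine with slope $H_\infty(e)$.

*Case 1: the set $E=\{\omega<0\}$ is nonempty.* Suppose that $H$ is concave on every line with direction in $E$. By continuity, the same holds for directions in $\partial E$, where $\omega=0$. Thus $\partial E$ lies in the linear subspace $E_0$ of those $e$ for which $H(p+re)-H(p)$ is linear in $r$ and independent of $p$.

The set $E$ is disjoint from $E_0$, and is both open and closed in $\mathbb R^n\setminus E_0$. Since also $E=-E$, it equals $\mathbb R^n\setminus E_0$. Then $H$ is concave on every line, a contradiction. So some line with direction in $E$ has a dip. By (13), condition (12) holds with $q_2=-q_1$ large.

*Case 2: $\omega\ge0$ everywhere, so $H\in C^1$.* Take a line on which $H$ is not convex. By the observation after (13), it is not concave there either, so the line has a dip.

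Suppose that (12) fails at every dip of this line. At such a point, every left difference quotient is at most every right one, so the tangent lies below the whole graph. Let $\Sigma$ be the set of points with this tangent property. It is closed, contains all dips, and is not the whole line.

A component $I$ of its complement has an endpoint in $\Sigma$. Since $I$ contains no dip, $h$ is concave on $I$, and so lies below the tangent at that endpoint. It also lies above that tangent. Hence it coincides with the tangent on $I$, and $I\subset\Sigma$, a contradiction. ∎

**The cost in b).** Let $H$ be neither convex nor concave. First take $\tau=0$, $T=1$ and $w=0$. With the data of Lemma 2, put $Q=\max_i|q_i|$ and

$$\xi(x)=\langle e,x\rangle-s,\qquad\rho(\xi)=\max\{-Q|\xi|,-a\},\qquad\sigma(x)=\langle p_0,x\rangle-h(0)+\rho(\xi(x)).$$

Let $u_0$ attain the outer minimum in $H(p_0)$. The constant action $u_0$ gives $J\le\rho(\xi(x(1)))\le0$. Thus $A\le0$.

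**Lower bound on $C$.** Fix a continuous response. Apply Lemma 1 with $q=p_0+re$, $r\in[r_1,r_2]$, and write $\xi_r=\xi(X(q))$. Inequality (10) becomes

$$J\ge\rho(\xi_r)-r\xi_r+\big(h(r)-h(0)-sr\big)-\varepsilon.$$

If $\xi_{r_1}\ge0$, take $r=r_1$. If $\xi_{r_2}\le0$, take $r=r_2$. In both cases $\rho\ge-a$, $-r\xi_r\ge0$, and the bracket equals $a$. Otherwise, continuity gives an $r$ with $\xi_r=0$, and the bracket is nonnegative by (11). In every case $J\ge-\varepsilon$. Hence $A=C=0$.

**Upper bound on $V$.** Put $M=\max|f|$ and $\delta=\min\{1,\ a/(Q(2M+1))\}$. We define a causal response. Play $u_0$ until time $1-\delta$, and let $\xi_*=\xi(x(1-\delta))$.

If $|\xi_*|\ge(M+1)\delta$, continue with $u_0$. Then $|\xi(x(1))|\ge\delta$, so $J\le-Q\delta$.

Otherwise $|\xi(x(1))|\le(2M+1)\delta\le a/Q$, whatever is played. At the terminal state we then have $\rho(\xi)=-Q|\xi|\le q_i\xi$ for $i=1,2$. Playing an action that attains the outer minimum in $H(p_0+q_ie)$ gives

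$$J\le q_i\xi_*+\delta\big(h(q_i)-h(0)\big).$$

By (12), a convex combination of these two bounds equals $-b\delta$. Choose the index with the smaller bound. By (5), $V\le-c$ with $c=\delta\min\{Q,b\}$.

For general $(\tau,w)$, put $\theta=T-\tau$ and use the cost $\theta\,\sigma((x-w)/\theta)$. Rescaling time and space multiplies all costs by $\theta$. This gives the conclusion of b), and proves that 2 implies 1.

**Proof of c).** The Lipschitz constant of the rescaled cost does not depend on $\theta$. Along every motion, the true and frozen coefficients differ by $O(\theta)$. The two costs therefore differ by $O(\theta^2)$, uniformly over all pairs of controls. By (5) and (6), the same is true of $V$ and of $C$.

**1 implies 2.** Let $H$ be convex. The function $V$ is defined for all $t\le T$ and satisfies (4) almost everywhere. By Jensen's inequality, a mollification using only earlier times satisfies the differential inequality in (7). Adding a small constant gives the terminal inequality. Proposition 3.1 yields $A=V$.

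Let $H$ be concave, and put $L(m)=\sup_p(H(p)-\langle p,m\rangle)$. By the Hopf–Lax formula (Bardi & Evans, 1984),

$$V(\tau,w)=\min_m\big(\sigma(w+\theta m)+\theta L(m)\big).$$

For a minimizer $m$, set

$$\varphi(t,x)=\sigma(w+\theta m)+(T-t)L(m)+\operatorname{Lip}(\sigma)\sqrt{|x-w-(t-\tau)m|^2+\varepsilon^2}.$$

Then $\partial_t\varphi=-L(m)-\langle\nabla\varphi,m\rangle\le-H(\nabla\varphi)$, and $\varphi(T,\cdot)\ge\sigma$. Letting $\varepsilon\to0$ gives $A=V$.

**2 is equivalent to 3.** Condition 2 implies 3 by dynamic programming for $V$. For the converse, we use three properties of $S_\varepsilon$:

- It is monotone and commutes with translations and with adding constants, so it does not increase Lipschitz constants.
- The number $S_\varepsilon\psi(x)$ depends only on the values of $\psi$ within distance $M\varepsilon$ of $x$.
- If $\psi$ is affine with gradient $p$, then $S_\varepsilon\psi=\psi+\varepsilon H(p)$, because constant actions are optimal for both agents.

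Under condition 3, the function $U(\theta,x)=S_\theta\sigma(x)$ is therefore Lipschitz. Let a $C^1$ function $\varphi$ touch $U$ from above at $(\theta,x)$, with $\theta>0$. The three properties give

$$\varphi(\theta,x)=S_\varepsilon\big[U(\theta-\varepsilon,\cdot)\big](x)\le\varphi(\theta,x)-\varepsilon\,\partial_\theta\varphi+\varepsilon H(\nabla\varphi)+o(\varepsilon).$$

Hence $\partial_\theta\varphi\le H(\nabla\varphi)$. Touching from below gives the reverse inequality. So $U(T-t,x)$ is a viscosity solution of (4), and equals $V$. ∎

## D. Appendix

Consider the planar game $\dot x=vu$ with $f^0=0$, where $v\in[0,1]$ and $u$ ranges over the segment from $(1,0)$ to $(0,1)$. It satisfies (2) with

$$H(p)=\max\{0,\min\{p_1,p_2\}\}.$$

This function is neither convex nor concave, is not differentiable, and has $\omega\ge0$. Nevertheless, $A=V$ for every $\sigma$.

Fix a causal response, and let $\gamma(s)$, $0\le s\le T-\tau$, be its motion against $v\equiv1$. The second agent can stop the state at any point of $\gamma$. So the response guarantees no less than $\max_s\sigma(\gamma(s))$.

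Approximate $\dot\gamma$ in $L^1$ by a Lipschitz function $g\colon\mathbb R\to\mathcal U$. Along every motion, $x_1+x_2-w_1-w_2=\int_\tau^tv$. Hence the actor $g(x_1+x_2-w_1-w_2)$ keeps the state on the curve $w+\int_0^sg$, which is uniformly close to $\gamma$. By (5), $A\le V$.

## E. Appendix

We prove Theorem 4.2. Fix $k>K$ with $k\Lambda<1$. For $y\in\mathbb R^n$, define

$$b(y)=\max_x\Big(\sigma(x)-\frac k2|x-y|^2\Big),\qquad\varphi_y(t,x)=b(y)+\max_q\Big(\langle q,x-y\rangle-\frac{|q|^2}{2k}+\mathcal H_t(q)\Big).$$

Both maximized functions are strongly concave. Their maximizers are therefore unique and continuous in the parameters, and both maxima are $C^1$ by the envelope theorem.

Let $x(y)$ be the first maximizer, and let $q(y)$ be the second at $(t,x)=(\tau,w)$. They are characterized by

$$k\big(x(y)-y\big)\in\partial^+\sigma(x(y)),\qquad y+\frac{q(y)}k-w\in\partial^+\mathcal H_\tau(q(y)). \tag{14}$$

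In particular, $|x(y)-y|\le\operatorname{Lip}(\sigma)/k$.

Put $\Psi(y)=\varphi_y(\tau,w)$. Since $b$ and $\mathcal H_\tau$ are Lipschitz, the choice $q=k(w-y)$ shows that $\Psi(y)\to+\infty$ as $|y|\to\infty$. Thus $\Psi$ attains its minimum.

**Upper bound.** If $q$ is the maximizer at $(t,x)$, then $\nabla\varphi_y=q$ and $\partial_t\varphi_y=-H(t,q)$. Moreover, $\varphi_y(T,x)=b(y)+\frac k2|x-y|^2\ge\sigma(x)$. So $\varphi_y$ satisfies (7), and $A\le\min\Psi$.

**Lower bound.** Fix a continuous response and $\varepsilon>0$. Let $R$ bound the norms of all terminal states, and let $Y$ be the closed ball about $0$ of radius $R+\operatorname{Lip}(\sigma)/k$. Apply Lemma 1 with $B=q(Y)$. The continuous map

$$y\mapsto X(q(y))-\big(x(y)-y\big)$$

sends $Y$ into itself. By Brouwer's theorem it has a fixed point $y$, at which $X:=X(q(y))$ equals $x(y)$. With $q=q(y)$,

$$\sigma(X)=b(y)+\frac k2|X-y|^2\ge b(y)+\langle q,X-y\rangle-\frac{|q|^2}{2k}.$$

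Substitution into (10) gives $J\ge\Psi(y)-\varepsilon$. Hence $\min\Psi\le C\le A$.

**Identification of the minimum.** Let $(x,q)$ be admissible in (8), and put $y=x-q/k$. By (14), $x=x(y)$ and $q=q(y)$. Substitution gives

$$\Psi(y)=\sigma(x)+\langle q,w-x\rangle+\mathcal H_\tau(q).$$

Conversely, at a minimizer of $\Psi$ we have $0=\nabla\Psi(y)=k(x(y)-y)-q(y)$. Then $(x(y),q(y))$ is admissible by (14), and $y=x(y)-q(y)/k$. So $\min\Psi$ equals the right side of (8). ∎

## F. Appendix

We prove Theorem 4.3. Write $G=\langle a_1,\dots,a_l\mid R_1,\dots,R_m\rangle$, $D=[-1,1]^2$, $\mathcal U=[-1,1]^3$ and $e_3=(0,0,1)$. All polyhedra and piecewise affine maps below have rational data.

**Three subsets of the action cube.** In the square $D\times\{0\}$, draw a polygonal graph $\Gamma$ consisting of $l$ loops at one vertex, together with a segment joining that vertex to the origin. Its fundamental group is free on $a_1,\dots,a_l$.

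For a word $W$, let $\gamma_W\colon[0,1]\to\Gamma$ be a piecewise affine loop that leaves the origin along the segment, spells $W$, and returns. It visits the origin only at its endpoints.

Let $I=[0,1]e_3$ be the vertical axis. For $j=1,\dots,m$, let $\Gamma_j$ be the arc

$$s\mapsto\gamma_{R_j}(s)+\Big(\frac12+\frac{j-1+s}{2m}\Big)e_3,\qquad s\in[0,1].$$

Its height increases strictly, so it is simple. These arcs miss $\Gamma$, and they meet $I$ and one another only at their endpoints. Define

$$N=\Gamma\cup I\cup\bigcup_j\Gamma_j,\qquad N_-=\Gamma\cup I\cup\big(D\times[\tfrac12,1]\big),\qquad N_+=\Gamma+[0,1]e_3.$$

The graph $N$ has free fundamental group on $a_1,\dots,a_l,r_1,\dots,r_m$, where $r_j$ goes up the axis, along $\Gamma_j$, and down the axis. Both $N_-$ and $N_+$ contain $N$ and deformation retract onto $\Gamma$. The inclusions preserve each $a_i$, and send

$$r_j\mapsto1\ \text{ in }\pi_1(N_-),\qquad r_j\mapsto R_j\ \text{ in }\pi_1(N_+). \tag{15}$$

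Consider the compact polyhedron

$$Z=\big([-1,-\tfrac14]\times N_-\big)\cup\big([-\tfrac14,\tfrac14]\times N\big)\cup\big([\tfrac14,1]\times N_+\big)\subset\mathbb R^4.$$

Its open subsets with first coordinate less than $1/4$ and greater than $-1/4$ deformation retract onto copies of $N_-$ and $N_+$, respectively. Their intersection is $(-\frac14,\frac14)\times N$. By van Kampen's theorem and (15), $\pi_1(Z)=G$, and the loop $(-1,\gamma_W)$ represents $W$.

Fix a rational $\eta\in(0,1/3)$ such that $Z$ is a retract of its open $3\eta$-neighbourhood. This number does not depend on $W$.

**The cost.** Put $\beta(s)=\gamma_W(s+\frac12)$ for $|s|\le\frac12$, and $\beta(s)=0$ otherwise. Let $\ell\ge2$ be an integer bounding its Lipschitz constant. With $\mu(s)=\max\{0,2s-1\}$, let $E_W(y,\zeta)$ be the maximum of the four numbers

$$\operatorname{dist}\big((y_1,\zeta),Z\big),\qquad\min\{\mu(-y_1),|\zeta-\beta(y_2)|\},\qquad\min\{\mu(y_1),|\zeta|\},\qquad\min\{\mu(|y_2|),|\zeta|\}.$$

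This function is piecewise affine, $\ell$-Lipschitz in $y$, and 1-Lipschitz in $\zeta$. Set

$$\delta=\frac\eta{2\ell},\qquad t_0=1-\delta,\qquad\kappa(t)=\tfrac12\max\{0,t-t_0\}^2,$$

$$\sigma_W(y,z)=\min\Big\{1,\ \max\Big\{0,\ \frac1\eta E_W\Big(y,\frac z{\kappa(1)}\Big)-1\Big\}\Big\}.$$

The cost is $0$ exactly when $E_W\le\eta$, and is less than $1$ exactly when $E_W<2\eta$.

**Lemma 3.** *If $W=1$ in $G$, there is a continuous $F\colon D\to\mathcal U$ with $E_W(y,F(y))=0$ on $D$. Conversely, if a continuous $F\colon D\to\mathbb R^3$ satisfies $E_W(y,F(y))<3\eta$ on $D$, then $W=1$ in $G$.*

*Proof.* Let $W=1$ in $G$. In the free group, we can write $W=\prod_ig_iR_{j_i}^{\pm1}g_i^{-1}$. Let $\lambda$ be a loop in $N$ representing

$$W\cdot\Big(\prod_ig_ir_{j_i}^{\pm1}g_i^{-1}\Big)^{-1}.$$

By (15), it is homotopic to $\gamma_W$ in $N_-$ and null-homotopic in $N_+$, with the base point fixed.

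Put $F=0$ for $|y_2|\ge\frac12$. On $|y_2|\le\frac12$, let $F(y_1,\cdot)$ be the following loop:

| Range of $y_1$ | Loop |
|---|---|
| $[-1,-1/2]$ | $\beta$ |
| $[-1/2,-1/4]$ | a homotopy in $N_-$ from $\beta$ to $\lambda$ |
| $[-1/4,1/4]$ | $\lambda$ |
| $[1/4,1/2]$ | a homotopy in $N_+$ from $\lambda$ to $0$ |
| $[1/2,1]$ | $0$ |

All four terms of $E_W(y,F(y))$ vanish.

For the converse, the map $y\mapsto(y_1,F(y))$ sends $D$ into the $3\eta$-neighbourhood of $Z$. Since $\mu(1)=1>3\eta$, its restriction to $\partial D$ is at distance less than $3\eta$ from the loop that equals $(-1,\beta(y_2))$ on the left side and $(y_1,0)$ on the other three sides. That loop lies in $Z$ and represents $W$, up to orientation.

The straight-line homotopy between the two loops stays in the neighbourhood. Composing with the retraction shows that $W$ is trivial in $\pi_1(Z)$. ∎

**Proof of a).** Consider the actors

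$$\pi_-=\dot\kappa(t)\Big(\beta(y_2)-\frac\eta4e_3\Big),\qquad\pi_+=\dot\kappa(t)\,\frac\eta4e_3.$$

The function $\dot\kappa$ is 1-Lipschitz, $0\le\dot\kappa\le\delta$, and $\delta\ell\le1$. So both actors have Lipschitz constant at most $2$. Use $\pi_-$ if $z_3<0$, or if $z_3=0$ and $y_1\le0$. Use $\pi_+$ otherwise.

In a step-by-step motion, $z=0$ until the first partition point after $t_0$. The actor chosen there fixes the sign of $z_3$, and is therefore used until the end. Put $\zeta=z(1)/\kappa(1)$.

If the chosen actor is $\pi_-$, then $y_1(1)\le\delta\le\frac12$, so $E_W(y(1),\beta(y_2(1)))=0$. Also,

$$|\zeta-\beta(y_2(1))|\le\ell\delta+\frac\eta4+o(1)=\frac{3\eta}4+o(1)$$

as $d(\Delta)\to0$, uniformly in $v(\cdot)$. If the chosen actor is $\pi_+$, then $y_1(1)\ge-\frac12$, so $E_W(y(1),0)=0$, and $|\zeta|\le\eta/4+o(1)$. In both cases $J=0$ on all sufficiently fine partitions.

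**Proof of b).** Suppose that a continuous response achieves $J<1$ against every constant control $v\equiv y\in D$. The terminal state has $y(1)=y$, and $F(y)=z(1)/\kappa(1)$ is continuous with $E_W(y,F(y))<2\eta$. By Lemma 3, $W=1$. Thus $W\ne1$ implies $A=C=1$.

Now let $W=1$, and take $F$ from Lemma 3. Choose a Lipschitz map $\tilde F\colon\mathbb R^2\to\mathcal U$ within $\eta/4$ of $F$ on $D$. Choose $0<\varepsilon<\delta$ with $\varepsilon\operatorname{Lip}(\tilde F)\le\eta/4$. Let $\nu\colon[0,1]\to[0,1]$ be Lipschitz, equal to $1$ up to time $t_0+\varepsilon/2$ and to $0$ from time $t_0+\varepsilon$ on. With $P$ the coordinatewise projection onto $\mathcal U$, define

$$\pi(t,y,z)=\dot\kappa(t)\Big(\nu(t)\tilde F(y)+(1-\nu(t))\,P\big(z/\kappa(t)\big)\Big).$$

The second term is absent for $t\le t_0+\varepsilon/2$, so $\pi$ is an actor. It records $\tilde F(y)$ in a very small displacement of $z$, and then amplifies that displacement.

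For $t>t_0$, the point $\zeta(t)=z(t)/\kappa(t)$ is a weighted mean of points of $\mathcal U$. Hence $P(\zeta)=\zeta$, and

$$\dot\zeta=\frac{\dot\kappa}\kappa\,\nu\,\big(\tilde F(y)-\zeta\big). \tag{16}$$

Let $B$ be the closed ball of radius $\eta/4$ about $\tilde F(y(t_0))$. On $[t_0,t_0+\varepsilon]$, we have $\tilde F(y(t))\in B$. The point $\zeta(t_0+\varepsilon/2)$ is a weighted mean of such values, so it lies in $B$. By (16), $\zeta$ remains in $B$ until time $t_0+\varepsilon$, and is constant afterwards.

Therefore $|\zeta(1)-F(y(t_0))|\le\eta/2$, and

$$E_W(y(1),\zeta(1))\le\ell\delta+\eta/2=\eta.$$

So $J=0$ against every disturbance. An approximation of $A$ with error less than $1/2$ would thus decide whether $W=1$.

**Proof of c).** Suppose that, for some computable $\Phi$, only finitely many words have the stated property. By b), after adding a constant to $\Phi$, every $W$ equal to $1$ admits an actor with guaranteed result less than $1$ and Lipschitz constant at most $\Phi(|W|)$.

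For this actor, let $F(y)=z(1)/\kappa(1)$ be the closed-loop outcome against $v\equiv y$. Then $E_W(y,F(y))<2\eta$. The speed bound and Gronwall's inequality give

$$|F|\le1/\kappa(1),\qquad\operatorname{Lip}(F)\le e^{\Phi(|W|)}/\kappa(1).$$

Given any $W$, we can list finitely many rational piecewise affine maps $D\to\mathbb R^3$ that approximate every map with these bounds within $\eta$. If $W=1$, some listed map $F'$ satisfies $E_W(y,F'(y))<3\eta$ on $D$. If $W\ne1$, none does, by Lemma 3. Each such condition can be checked exactly by linear programming. This decides the word problem in $G$, a contradiction. ∎

**Proof of Remark 4.4.** Enumerate the words as $W_1,W_2,\dots$. Multiply $\sigma_{W_j}$ by a fixed piecewise affine cutoff in $y$, equal to $1$ on $D$ and to $0$ outside $2D$. Multiply it further by a computable rational $c_j>0$ that makes the product 1-Lipschitz, and shift it by $4j$ along the $y_1$-axis.

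The sum of these functions is computable and 1-Lipschitz. Motions starting from $(4j,0,0,0,0)$ encounter only the $j$-th term. The actor value at this point is $0$ if $W_j=1$, and $c_j$ otherwise. Hence $A(0,\cdot)$ is not computable. ∎
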